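# Deterministic Asynchronous Matchings with One or Two Messages per Link

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hoepman [Hoe04] finds a matching of at least half the maximum weight while using every edge at most once in each direction. We show that, among deterministic asynchronous protocols with identifiers from $\{1,\dots,n^3\}$, this is optimal in two respects, even if messages may be arbitrarily long. No such protocol has ratio better than $1/2+O(1/n)$, already on unweighted graphs. With unrestricted weights, every constant ratio takes $\Omega(n)$ time. A second message does improve the ratio: with two messages per direction, each holding a constant number of weights and identifiers, we obtain $(3-\sqrt3)/2\approx0.634$ on all weighted graphs. With $k$ messages per direction the worst-case ratio stays below $1-4^{-k}$.

## 1 Introduction

Let $G=(V,E)$ be a connected network with $n$ nodes and positive edge weights $w$. A *matching* is a set of pairwise disjoint edges, and $M^*(G)$ denotes one of largest total weight. A protocol has *ratio* $\alpha$ if it always returns a matching of weight at least $\alpha\,w(M^*(G))$. It has *budget* $k$ if no edge ever carries more than $k$ messages in the same direction.

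Hoepman [Hoe04] turned the greedy algorithm of Preis [Pre99] into a deterministic asynchronous protocol with ratio $1/2$ and budget 1. He asked whether the sequential algorithms with ratio $2/3-\epsilon$ [DH03, PS04] have distributed counterparts.

Such ratios have since been reached. Ahmadi *et al.* [AKO18] obtain $2/3-\epsilon$, and Huang and Su [HS23] obtain $1-\epsilon$ in $\mathrm{poly}(1/\epsilon,\log n)$ rounds, both deterministically and with short messages. These algorithms optimise the number of synchronous rounds and do not guarantee a constant budget. The auction algorithm of Zheng and Henzinger [ZH23] handles each edge $O(1/\epsilon)$ times and has ratio $1-\epsilon$, but it is sequential and needs a bipartite graph.

Less is known about lower bounds on communication. Dufoulon *et al.* [DPP+24] show that every constant ratio costs $\Omega(n^2)$ messages on some dense graphs, if nodes do not know their neighbours. This does not distinguish $1/2$ from larger ratios. In synchronous networks silence carries information, and any computable problem can be solved while activating each edge a constant number of times [FMRT23].

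The ratio $1/2$ is known to be optimal for deterministic online algorithms [KVV90] and for single-pass semi-streaming algorithms [AJX26]. In those models an adversary decides the order in which edges are seen. In a network, a node sees all its edges at the start and chooses when to use each of them.

In this paper we determine the best ratio and the best time for budget 1. We consider deterministic asynchronous protocols with identifiers from $\{1,\dots,n^3\}$. The lower bounds allow messages of any length, and allow nodes to know $n$ and the identifiers of their neighbours.

- Budget 1 implies ratio at most $1/2+2/(n-4)$ for $n\ge10$, even with unit weights (Theorem 2.5).
- Budget $k\ge2$ implies ratio below $1-4^{-k}$ for infinitely many $n$, again with unit weights (Theorem 2.7).
- Budget 1 and ratio $\alpha>0$ imply time at least $\lfloor (n-1)/\lceil8/\alpha^2\rceil\rfloor$, on graphs with exponentially large weights (Theorem 3.3).
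- Budget 2 suffices for ratio $(3-\sqrt3)/2$ on weighted graphs, and for ratio $2/3$ with unit weights, in $O(n)$ time (Theorem 4.6).

To our knowledge, no limit on the ratio attainable with a fixed positive budget was known, nor was a deterministic protocol with budget 2 that beats $1/2$ on general weighted graphs.

## 2 Limits on the approximation ratio

Nodes have distinct identifiers from $\{1,\dots,n^3\}$, and we name nodes by their identifiers. The *view* of a node consists of $n$, its identifier, the identifiers of its neighbours, and the weights of its edges.

Every node takes a *start step* at time 0, and afterwards takes a step only when it receives a message. A step is determined by the view and the messages received so far. In a step a node may send messages, and it may *halt*, with a neighbour or $\bot$ as its output. Halted nodes discard further messages. Links are reliable and FIFO, with arbitrary finite delays.

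A run is *complete* if no message remains in transit. In every complete run on a connected graph with $n$ nodes, all nodes must have halted, and $u$ must output $v$ exactly when $v$ outputs $u$. Throughout this section we fix $n$ and such a protocol with budget $k$.

Let $U$ be a set of nodes with given views. An *open run* of $U$ consists of the start steps of these nodes, followed by deliveries of messages whose sender and receiver both lie in $U$. It does not depend on the rest of the graph. Suppose that disjoint sets $U_1,\dots,U_r$ occur in $G$ with the right views. Then any open runs of these sets can be played in $G$ by delaying all other messages. As the budget is finite, the result extends to a complete run. We call this *pasting* the open runs.

To find many open runs that can be pasted around one node, we use the free set argument of de Bruijn and Erdős [BE51].

**Lemma 2.1.** *Let $\mathcal F$ be a family of pairs $(h,B)$, where the head $h$ is an identifier and the body $B$ is a nonempty set of at most $\ell$ other identifiers. Suppose that every set of $K$ identifiers contains the head and body of some pair. Then every set $X$ of at least $(2\ell(D-1)+1)K$ identifiers contains $D$ pairs with a common head and pairwise disjoint bodies.*

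**Proof.** Suppose that $X$ does not, and put $d=\ell(D-1)$. For $h\in X$, choose a maximal collection of pairwise disjoint bodies in $X$ with head $h$, and let $f(h)$ be their union. Then $|f(h)|\le d$.

Join each $h$ to all elements of $f(h)$. Any $t$ vertices of the resulting graph span at most $dt$ edges, so every subgraph has a vertex of degree at most $2d$. The graph can therefore be coloured with $2d+1$ colours. Some colour class has at least $K$ elements, and so contains a pair $(h,B)$. This $B$ is disjoint from $f(h)$, contradicting maximality. ◁

### 2.1 Proof for one message

A *block* is a path of distinct identifiers with unit edge weights, and its *size* is the number of identifiers. The block determines the views of its *inner* nodes, that is, of all but its two ends. An open run of a block means an open run of its inner nodes. A block is *decided* if an inner node halts in some open run.

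**Proposition 2.2.** *Let $\ell<n$ be even and let $D=\lfloor(n-1)/\ell\rfloor$. Suppose that, for some $K\le n^2/2$, every set of $K$ identifiers contains a decided block of size $\ell+1$. Then on some tree with unit weights the ratio is at most*
$$1-\frac2\ell\Bigl(1-\frac1D\Bigr).$$

**Proof.** Consider a decided block $(x_0,\dots,x_\ell)$ and an open run in which the inner node $x_i$ halts. The paths $x_0,\dots,x_{\ell-1}$ and $x_1,\dots,x_\ell$ each have a unique perfect matching, and $x_i$ has different partners in the two. Its output therefore disagrees with at least one of them. Take such a path as the body, and the remaining end of the block as the head.

We have $(2\ell(D-1)+1)K\le 2nK\le n^3$. Lemma 2.1 gives $D$ of these blocks with a common head $h$ and disjoint bodies. Their union is a tree. Attach leaves to $h$ until it has $n$ nodes, and paste the open runs.

The resulting matching has at most $\ell/2-1$ edges inside each body, and at most one edge at $h$. Matching every body perfectly gives $D\ell/2$ edges. The ratio is thus at most $(D(\ell/2-1)+1)/(D\ell/2)$. ◁

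Call a block *$j$-busy* if it is decided, or if some inner node receives $j$ messages in some open run.

**Proposition 2.3.** *A $2k$-busy block of size at most $n$ is decided.*

**Proof.** Suppose that an inner node receives $2k$ messages in an open run. Extend the block to a cycle with $n$ nodes, and the open run to a complete run. The node has two neighbours, so it receives nothing more and takes no further step. It must have halted already. ◁

**Proposition 2.4.** *For $n\ge5$, every set of $5n$ identifiers contains a $2$-busy block of size $5$.*

**Proof.** Let $\mathcal F$ consist of the pairs $(c,\{a,b\})$ such that $b$, when its only edges are unit edges to $a$ and $c$, halts or sends to $c$ in its start step. Every set of $n$ identifiers contains such a pair. Otherwise, on a cycle formed by that set, no node would ever send or halt.

Apply Lemma 2.1 with $\ell=D=2$ and $K=n$. Every set of $5n$ identifiers contains pairs $(c,\{a,b\})$ and $(c,\{a',b'\})$ with disjoint bodies, labelled as above. Consider the block $(a,b,c,b',a')$. If neither $b$ nor $b'$ halts in its start step, both send to $c$. When these messages are delivered, $c$ either halts or receives both. ◁

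**Theorem 2.5.** *For $n\ge10$, every deterministic asynchronous protocol with budget $1$ and identifiers from $\{1,\dots,n^3\}$ has ratio at most $\frac12+\frac2{n-4}$ on some tree with $n$ nodes and unit weights.*

**Proof.** By Propositions 2.3 and 2.4, every set of $5n\le n^2/2$ identifiers contains a decided block of size 5. Proposition 2.2 with $\ell=4$ bounds the ratio by $\frac12+\frac1{2D}$, where $D\ge(n-4)/4$. ◁

Although the bad instance is a tree, the proof uses that the protocol also terminates on cycles. A node of degree two cannot always wait for news from a leaf, because there may be no leaf.

The theorem fails if the nodes share random bits. Tang *et al.* [TWZ20, Theorem 1.3] give a function $\phi$ with the following property. If the nodes have independent uniform ranks $r_v\in[0,1]$, then the greedy matching for the weights $(1-\phi(\min\{r_u,r_v\}))\,w(u,v)$ has expected true weight at least $0.501\,w(M^*(G))$. With shared random bits, both ends of an edge can compute this modified weight and run Hoepman's protocol on it.

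### 2.2 Proof for $k$ messages

We force one more message by doubling the block. This way of joining open runs comes from Burns's lower bound for leader election on rings [Bur80]. Here we count the messages received by a single node.

**Proposition 2.6.** *Let $n\ge 10\cdot4^{k-1}$ be a multiple of $5\cdot4^{k-1}$. For $2\le j\le2k$, every set of $(j+3)n$ identifiers contains a $j$-busy block of size $s_j=5\cdot2^{j-2}$.*

**Proof.** The case $j=2$ is Proposition 2.4. Assume the claim for some $j<2k$, and take a set of $(j+4)n$ identifiers. Extract from it, one after another, $n/s_j\ge2$ disjoint $j$-busy blocks of size $s_j$. This is possible because they use only $n$ identifiers in total. If one of them is decided, so is its concatenation with any other, and we are done.

Otherwise, block $i$ has an open run in which an inner node $c_i$ receives $j$ messages without halting. Arrange the blocks in a cycle and paste these runs. Each $c_i$ has yet to halt, so it must receive another message. Consider the first such delivery. By symmetry, let it be to $c_i$, from the side facing $c_{i+1}$.

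Between the end of the open runs and this delivery, neither $c_i$ nor $c_{i+1}$ takes a step. So the steps taken in this period by nodes between $c_i$ and $c_{i+1}$ depend only on each other, on the start steps of these nodes, and on the open runs of blocks $i$ and $i+1$. These steps and runs, followed by the delivery to $c_i$, form an open run of the concatenation of the two blocks. In it, $c_i$ receives $j+1$ messages. ◁

**Theorem 2.7.** *Let $k\ge2$, let $\ell=5\cdot4^{k-1}$, and let $n\ge4\ell$ be a multiple of $\ell$. Every deterministic asynchronous protocol with budget $k$ and identifiers from $\{1,\dots,n^3\}$ has ratio less than $1-4^{-k}$ on some tree with $n$ nodes and unit weights.*

**Proof.** By Propositions 2.3 and 2.6, every set of $K=(2k+3)n\le n^2/2$ identifiers contains a decided block of size $\ell$. The block stays decided when we append another identifier from the set. Apply Proposition 2.2. Since $D=n/\ell-1\ge3$, the ratio is at most
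$$1-\frac{4}{3\ell}=1-\frac{16}{15}\,4^{-k}. \qquad ◁$$

## 3 A lower bound on the running time

The *time* of a protocol is the latest moment at which a node halts, over all runs with delays at most 1.

Hoepman's protocol takes time at most $n$. To see this, order the edges of the greedy matching by decreasing weight. Once the drop messages from the ends of the first $i-1$ edges have arrived, the ends of the $i$-th edge have requested each other. Two time units later their drop messages have arrived too, and there are at most $n/2$ edges to consider.

We show that settling for a smaller constant ratio saves at most a constant factor. Fix a protocol with budget 1 and ratio $\alpha\in(0,1]$, and put
$$Q=4/\alpha,\qquad D=\lceil8/\alpha^2\rceil,\qquad T=\lfloor(n-1)/D\rfloor .$$
We may assume $T\ge1$.

A *ramp* of length $i$ is a path $v_0,\dots,v_i$ with $w(v_{j-1},v_j)=Q^j$, in which $v_0$ is a leaf. Its head is $v_i$, and the other nodes form its body. To *pad* a ramp, attach leaves to its head by unit edges until there are $n$ nodes.

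A ramp of length 1 is *hasty* if $v_0$ halts in its start step. A ramp of length $i\ge2$ is *hasty* if $v_{i-1}$ sends to $v_{i-2}$ in some open run of the body.

**Proposition 3.1.** *No ramp of length $1$ is hasty. If a ramp of length $2\le i\le T$ is hasty, its body has an open run in which $v_{i-2}$ halts with an output other than $v_{i-1}$.*

**Proof.** Suppose that $v_0$ halts in its start step. If it outputs $\bot$, the matching on the padded ramp has weight at most $1<\alpha Q$. If it outputs $v_1$, extend the ramp to length 2 and pad it. The matching then has weight at most $Q+1<\alpha Q^2$. Both cases contradict the ratio.

Now let $i\ge2$. Take an open run in which $v_{i-1}$ sends to $v_{i-2}$, and continue it until no message between nodes of the body is in transit. The only link into $\{v_0,\dots,v_{i-2}\}$ has now been used, so these nodes take no further step when the run is completed on the padded ramp. Hence $v_{i-2}$ has halted.

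If its output is $v_{i-1}$, the edge of weight $Q^i$ is not matched. The matching then has weight at most $1+Q+\dots+Q^{i-1}<2Q^{i-1}<\alpha Q^i$, a contradiction. ◁

**Proposition 3.2.** *Some set of $T+1$ identifiers contains no hasty ramp.*

**Proof.** Suppose that every such set contains one. Apply Lemma 2.1 with $\ell=T$, $K=T+1$, and $DT$ in place of $D$. There are enough identifiers, because
$$(2T(DT-1)+1)(T+1)\le4nT^2\le n^3 .$$
We obtain $DT$ hasty ramps of length at most $T$, with a common head and disjoint bodies. Some $D$ of them have the same length $i$, and $i\ge2$ by Proposition 3.1.

Pad their union at the head, and paste the open runs of Proposition 3.1. The $D$ edges of weight $Q^{i-1}$ form a matching, but the protocol selects none of them. It selects at most one edge at the head, so its matching has weight less than $Q^i+2DQ^{i-2}$. The ratio is less than $Q/D+2/Q\le\alpha$, a contradiction. ◁

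**Theorem 3.3.** *Every deterministic asynchronous protocol with budget $1$, identifiers from $\{1,\dots,n^3\}$, and ratio $\alpha>0$ for arbitrary positive weights takes time at least $\lfloor(n-1)/\lceil8/\alpha^2\rceil\rfloor$.*

**Proof.** Form a ramp $v_0,\dots,v_T$ on the set from Proposition 3.2, pad it, and let all delays equal 1. No initial part of this ramp is hasty. So $v_0$ halts only after receiving a message from $v_1$.

For $2\le i\le T$, the steps of $v_0,\dots,v_{i-1}$ form an open run until a message from $v_i$ arrives. Hence $v_{i-1}$ sends to $v_{i-2}$ only after receiving from $v_i$. The halting of $v_0$ is therefore preceded by a chain of $T$ messages. ◁

## 4 A distributed algorithm with two messages

We first give a sequential algorithm. Like those of [DH03, PS04], it improves a matching by short augmentations around its edges. Those algorithms make repeated passes, whereas we can afford only one. We therefore visit the edges in greedy order, and accept an augmentation only if it passes a threshold.

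The *key* of an edge is the triple of its weight, its smaller end and its larger end, ordered lexicographically. Let $M_0$ be the greedy matching for this order. Nodes joined by $M_0$ are *mates*. Write $\kappa(v)$ and $\mu(v)$ for the key and the weight of the edge of $M_0$ at $v$. If there is none, put $\kappa(v)=-\infty$ and $\mu(v)=0$.

If $v$ and $x$ are neighbours with $\kappa(v)>\kappa(x)$, then $v$ is a *senior* of $x$ and $x$ is a *junior* of $v$. Every edge outside $M_0$ touches an edge of $M_0$ with a larger key. So it joins a senior $v$ to a junior $x$, and its key is below $\kappa(v)$. In particular,
$$w(v,x)\le\mu(v).\tag{1}$$

Let $\beta=1/\sqrt3$. Each edge of $M_0$ gets one *turn*, in which its ends may *take* juniors. An *option* of $v$ is a junior $x$ that has not been taken yet. Its *value* is
$$g(v,x)=w(v,x)-\beta\mu(x).$$

```
M := ∅
for each (u,v) ∈ M0, by decreasing key, with μ = w(u,v), do
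    if neither u nor v is taken →
        if there are options x of u and x' of v with x ≠ x'
           and g(u,x) + g(v,x') > (1+β)μ →
            choose such a pair with the largest sum
            take x and x'; add (u,x) and (v,x') to M
        else add (u,v) to M
    if exactly one end, say v, is not taken →
        if v has an option of value > βμ →
            take an option x of largest value; add (v,x) to M
return M
```
*Protocol 4.1: Sequential protocol.*

A node can be taken only once, and only before the turn of its own edge. A taken node gets no edge in that turn. Hence $M$ is a matching.

The distributed version spends one message per direction on computing $M_0$. This phase is Hoepman's protocol, except that every link is used and drop messages carry a key. In the second phase, each node offers itself to its seniors in the order of their turns. Messages that arrive early are stored.

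```
c := ⊥; p := ⊥
(* first phase *)
for each edge (v,u), by decreasing key, do
    if c ≠ ⊥ → send ⟨drop, κ(v)⟩ to u
    else send ⟨req⟩ to u; wait for the first message from u
         if it is ⟨req⟩ → c := u
wait until the first message of every neighbour has arrived
(* second phase *)
for each key κ of a senior, in decreasing order, do
    S := the one or two seniors u with κ(u) = κ
    if p ≠ ⊥ → send ⟨gone⟩ to all of S
    else send ⟨offer, μ(v)⟩ to all of S; wait for their answers
         if some u ∈ S answers ⟨take⟩ → p := u
if c ≠ ⊥ →
    wait for ⟨offer⟩ or ⟨gone⟩ from every junior
    report to c whether p = ⊥, and the senders and values
        of the two best offers (all offers, if there are fewer)
    wait for the report of c
    evaluate the turn of (v,c) on the two reports,
        breaking ties by identifiers
    if the turn adds an edge (v,x) → p := x
    answer each offer: ⟨take⟩ if it came from p, else ⟨pass⟩
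halt with output p
```
*Protocol 4.2: Distributed protocol (node $v$).*

### 4.1 Proof of correctness

**Proposition 4.1.** *The first phase sends one message in each direction of each edge, and ends by time $n+1$. Every node then knows its mate, its juniors, and its seniors with their keys.*

**Proof.** We show, by induction over decreasing keys, that each end $v$ of an edge $e$ sends a message over $e$, and that this is a request exactly if $\kappa(v)$ does not exceed the key of $e$. By the induction hypothesis, an edge with a larger key carries two messages, and both are requests exactly if it belongs to $M_0$. So $v$ reaches $e$ in its loop, and has set $c$ by then exactly if it lies on such an edge of $M_0$. This proves the claim, and shows that $c$ is the mate of $v$.

A senior $u$ of $v$ sends it $\langle\mathit{drop},\kappa(u)\rangle$, because the key of $(u,v)$ is below $\kappa(u)$. So $v$ recognises its seniors. All other neighbours except $c$ are juniors.

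As in Section 3, all first-phase messages from the ends of the $i$-th edge of $M_0$ arrive by time $2i$. The messages from nodes without a mate then arrive by time $n+1$. ◁

**Proposition 4.2.** *The second phase sends one message in each direction of each edge, and ends within $O(n)$ time. Its output is that of a run of Protocol 4.1.*

**Proof.** A junior sends one offer or one $\langle\mathit{gone}\rangle$ to each senior, a senior sends at most one answer back, and mates exchange one report. Thus each direction of an edge carries one message, or none if no answer is due.

We use induction over the turns. Suppose that all turns before that of $(u,v)\in M_0$ have been evaluated as in Protocol 4.1, and that their answers have arrived. Then $u$ and $v$ have finished their loops over seniors, and know whether they are taken. Every junior of $u$ or $v$ has reached the key of $(u,v)$ in its own loop, and sends an offer exactly if it has not been taken. So the offers are the options of Protocol 4.1.

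The reports suffice to evaluate the turn. Indeed, suppose that a best pair $(x,x')$ has $x$ outside the two best options of $u$. One of those two differs from $x'$ and can replace $x$. The same argument then applies to $x'$.

Both mates therefore reach the same decision, and it is one that Protocol 4.1 allows. Offers, reports and answers take three time units per turn. After the last turn no node is waiting. ◁

### 4.2 Proof of the approximation ratio

We assign prices to the nodes so that the two ends of each edge cost at least its weight. The first proposition deals with the possibility that two mates have the same best option.

**Proposition 4.3.** *Consider the turn of an edge $(u,v)$ of weight $\mu$, with neither end taken. Let $\sigma$ be the maximum of $(1+\beta)\mu$ and all sums $g(u,x)+g(v,x')$ over options $x\ne x'$. There are prices $y(u),y(v)\ge\beta\mu$ and a surcharge $z\ge0$, placed on at most one option, such that*

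1. *$y(u)+y(v)+z\le\sigma$, and*
2. *for $t\in\{u,v\}$ and every option $x$ of $t$, the value $g(t,x)$ is at most $y(t)$ plus the surcharge on $x$.*

**Proof.** Give each of $u$ and $v$ two private dummy options of value $\beta\mu$. All values are at most $\mu$ by (1), so an option of $u$ and a different option of $v$ still have total value at most $\sigma$. Let $a_1\ge a_2$ and $b_1\ge b_2$ be the two largest values at $u$ and at $v$. All four are at least $\beta\mu$.

Fix a best option for each end. If these differ, put $y(u)=a_1$, $y(v)=b_1$ and $z=0$. If they are the same node, put $y(u)=a_2$ and $y(v)=b_2$, and place $z=\max\{a_1-a_2,\,b_1-b_2\}$ on that node. The total is then $\max\{a_1+b_2,\,a_2+b_1\}\le\sigma$. In both cases the second condition holds by construction. ◁

The turn of an edge of weight $\mu$ sets prices as follows.

- If neither end is taken, it sets the prices and the surcharge of Proposition 4.3.
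- If exactly one end $v$ is not taken, $y(v)$ is the maximum of $\beta\mu$ and the values of the options of $v$.
- Each node $x$ taken in this turn gets $y(x)=\max\{(1-\beta)\mu,\ \mu(x)\}$.

Nodes that have no mate and are never taken get price 0. Every node $v$ gets exactly one price, and $y(v)\ge\beta\mu(v)$. Let $Y(v)$ be $y(v)$ plus all surcharges placed on $v$.

**Proposition 4.4.** *Every edge $(v,x)$ satisfies $Y(v)+Y(x)\ge w(v,x)$.*

**Proof.** For edges of $M_0$ this follows from $2\beta\ge1$. Otherwise let $v$ be the senior, and consider the start of the turn of its edge.

If $v$ is taken, then $y(v)\ge\mu(v)\ge w(v,x)$ by (1).

If $x$ is taken, this happened in the turn of an edge of weight at least $\mu(v)$. Then $y(v)+y(x)\ge\beta\mu(v)+(1-\beta)\mu(v)\ge w(v,x)$.

If neither is taken, $x$ is an option of $v$, and $w(v,x)=g(v,x)+\beta\mu(x)$. The first term is at most $y(v)$ plus the surcharge on $x$. The second is at most $y(x)$. ◁

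**Proposition 4.5.** $\sum_v Y(v)\le(1+\beta)\,w(M)$.

**Proof.** The *bill* of a turn consists of the prices and the surcharge it sets, plus a deposit of $\beta\mu(x)$ for every node $x$ it takes. A turn of weight $\mu$ with exactly one taken end deducts from its bill the deposit $\beta\mu$ paid for that end. No deposit is deducted twice, so the bills sum to at least $\sum_vY(v)$.

We show that each bill is at most $1+\beta$ times the weight that the turn adds to $M$. A turn that adds nothing has bill 0. A turn that adds its own edge has bill at most $\sigma=(1+\beta)\mu$.

For the remaining turns, scale the weights so that $\mu=1$, and define
$$F(t)=\max\{1-\beta,\,t\}-t/3 .$$
We claim that
$$F(s)+F(t)\le\beta+\tfrac13\qquad\text{for } s,t\ge0 \text{ with } s+t\le\tfrac{1-\beta}{\beta}=\sqrt3-1. \tag{2}$$
As $F$ is convex, it suffices to check the corners of this triangle. There we have $2F(0)=2-2\beta<\beta+\frac13$, and
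$$F(0)+F(\sqrt3-1)=(1-\beta)+(2\beta-\tfrac23)=\beta+\tfrac13 .$$

Let $v$ take an option $x$ of value $g$. Using $w(v,x)=g+\beta\mu(x)$ and $\beta^2=\frac13$, we get
$$(1+\beta)\,w(v,x)-\bigl(g+y(x)+\beta\mu(x)\bigr)=\beta g-F(\mu(x)). \tag{3}$$
Moreover $g\le1-\beta\mu(x)$ by (1).

Suppose that the turn takes two nodes $x$ and $x'$, of values $g$ and $g'$. Then $g+g'>1+\beta$, which gives $\mu(x)+\mu(x')<(1-\beta)/\beta$. The prices of the two mates and the surcharge sum to at most $\sigma=g+g'$. By (3) and (2), $1+\beta$ times the added weight exceeds the bill by at least
$$\beta(g+g')-F(\mu(x))-F(\mu(x'))\ \ge\ \beta(1+\beta)-\bigl(\beta+\tfrac13\bigr)=0 .$$

Suppose finally that the turn takes one node $x$, of value $g>\beta$. Then $y(v)=g$ and $\mu(x)<(1-\beta)/\beta$, and a deposit of $\beta$ is deducted. By (3), the excess is
$$\beta+\beta g-F(\mu(x))\ \ge\ \beta+\tfrac13-F(\mu(x)).$$
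This is nonnegative by (2), since $F(0)\ge0$. ◁

**Theorem 4.6.** *Protocol 4.2 is a deterministic asynchronous protocol with budget $2$ and time $O(n)$, whose messages hold a constant number of weights and identifiers. It has ratio $(3-\sqrt3)/2$ on all weighted graphs, and ratio $2/3$ on graphs with unit weights.*

**Proof.** The budget and the time follow from Propositions 4.1 and 4.2. A value can be reported by sending the two weights that define it. By Propositions 4.4 and 4.5,
$$w(M^*(G))\le\sum_vY(v)\le(1+\beta)\,w(M),$$
and $1/(1+\beta)=(3-\sqrt3)/2$.

With unit weights the pass amounts to one phase of augmentations of length three, as in Hopcroft and Karp [HK73]. The ratio also follows from our prices. For any $\beta\ge\frac12$, a pair of options that includes a node matched in $M_0$ has total value at most $2-\beta\le1+\beta$. So, by induction over the turns, only nodes without a mate are taken, and the run is also a run of Protocol 4.1 with $\beta=\frac12$.

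Propositions 4.3 and 4.4 use only $\frac12\le\beta\le1$. With $\beta=\frac12$, a turn that keeps its edge sets prices and a surcharge of total at most $\frac32$. For a turn that adds two edges the total is at most $2+\frac12+\frac12=3$. Hence $|M^*(G)|\le\frac32|M|$. ◁

## 5 Conclusions

Among deterministic asynchronous protocols with budget 1 and identifiers from $\{1,\dots,n^3\}$, Hoepman's protocol has the best ratio up to $O(1/n)$. For unrestricted weights it also has the best time up to a constant factor. Its messages are single bits, and longer messages improve neither bound.

For budget 2 the best ratio on weighted graphs lies between $(3-\sqrt3)/2$ and $15/16$, and we do not know its value. We also do not know whether budget $O(\log(1/\epsilon))$, which Theorem 2.7 shows to be necessary for ratio $1-\epsilon$, is sufficient. Finally, our lower bounds rely on a choice of identifiers. The best ratio for budget 1 in a network with a designated leader remains open.
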